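# Beyond Output Perturbation for Differentially Private Convex Optimization: Exact Constants from High to Low Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy must be given up for differential privacy (DP)? For smooth, strongly convex empirical risk minimization, known answers leave the constant unspecified. Lowy and Razaviyayn gave output perturbation bounds with explicit constants for every privacy level $\varepsilon$. We determine exactly how far these can be improved in high dimension, when the sample size is subexponential and $\delta$ is zero or negligible.

Our first contribution is an algorithm whose noise depends on the data only through rare events. Our second is a lower bound for all private algorithms that matches it up to a factor $1+o(1)$. Under pure DP with $\varepsilon=O(d)$, the minimax excess risk is
$$(1+o(1))\,\frac{L^2}{2\mu n^2}\,\max_{k\in\mathbb N}\frac{k^2}{e^{2k\varepsilon/d}-1}.$$
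For $\varepsilon\ll d$, output perturbation exceeds this by a factor of about $24.7\kappa$, where $\kappa$ is the condition number. For $\varepsilon\ll\log(1/\delta)\ll d$, Gaussian output perturbation loses a factor $8\kappa$. Our third contribution shows that no other data-independent noise narrows these gaps, even for estimating a mean.

## 1 Introduction

A model fitted to personal records can reveal those records. The usual remedy is to randomize the fit, and every unnecessary unit of noise must then be paid for with more data. It therefore matters how much noise privacy requires, including the constant factor.

A randomized algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if
$$\mathbb P(\mathcal A(X)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in E)+\delta$$
for every event $E$ and all *adjacent* $X,X'\in\mathcal X^n$, meaning that they differ in one record. We study empirical risk minimization (ERM):
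$$w^*(X)=\arg\min_{w\in\mathbb R^d}F(w,X),\qquad F(w,X)=\frac1n\sum_{i=1}^n f(w,x_i).$$

Lowy and Razaviyayn [LR21] release $w^*(X)+z$ for a noise vector $z$. Two features of their work prompt our question: they emphasize $\delta=0$, and they calibrate $z$ so that their bounds hold for arbitrarily large $\varepsilon$. This gives an explicit privacy–accuracy curve. We ask what the optimal curve is.

**Our first contribution** is *trimmed output perturbation* (Section 2). Its noise is uniform on a ball with one tiny cap removed for each record, together with a rare tail.

**Our second contribution** is a matching lower bound (Section 3.1). Together they give our main result, Corollary 3.1: **the exact asymptotic minimax excess risk**, under pure and approximate DP, throughout the range $\varepsilon=O(d)$.

**Our third contribution** shows that the dependence on the data is essential (Section 3.2). For $\varepsilon\ll d$, the noise of [LR21] is asymptotically the best data-independent choice when $\delta=0$ or $\log(1/\delta)\ll d$.

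**Output perturbation and optimal noise.** Output perturbation for ERM goes back to [CMS11]. Rates for private convex optimization are known up to constant or logarithmic factors; see [BST14, GLL22] and, recently, [Low26]. The lower bounds rest on packing [HT10] and fingerprinting [BUV14, SU16].

Finer results concern additive noise. They include the optimal staircase distributions [GV16, KSW25], the exact Gaussian calibration [BW18], an approximate-DP analysis of the $\ell_2$ mechanism [JKY25], and an optimality property of Gaussian noise [DSZ21]. Optimal mean estimators are known in the local model [AFT22]. We know of no earlier determination of the leading constant over all centrally private algorithms in high dimension, even for the mean.

**Notation.** Norms are Euclidean, logarithms are natural, and $t_+=\max\{t,0\}$. Put
$$\kappa=\beta/\mu,\qquad a=\varepsilon/d,\qquad \Lambda=\log(1/\delta),\qquad K=\Lambda/\varepsilon,$$
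with $\Lambda=K=\infty$ when $\delta=0$.

Let $\mathcal H$ be the class of losses $f$ such that:

- each $f(\cdot,x)$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$;
- some closed convex set $\mathcal W$ contains every $w^*(X)$, and for each $w\in\mathcal W$ the gradients $\{\nabla f(w,x):x\in\mathcal X\}$ lie in a ball of radius $L$.

This includes the class $\mathcal H^{ERM}_{\beta,\mu,L,R}$ of [LR21], as well as smooth convex $L$-Lipschitz losses with a quadratic regularizer. The sensitivity of $w^*$, its largest change between adjacent data sets, is at most $2L/(\mu n)$.

Define the minimax excess risk and the minimax error of summation by
$$\mathfrak R=\sup_{f\in\mathcal H}\inf_{\mathcal A}\sup_X\mathbb E\big[F(\mathcal A(X),X)-F(w^*(X),X)\big],\qquad \mathfrak S=\inf_{\mathcal A}\sup_{X:\,\|x_i\|\le1}\mathbb E\|\mathcal A(X)-S(X)\|^2 .$$
Here $S(X)=\sum_i x_i$, and the infima range over $(\varepsilon,\delta)$-DP algorithms.

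**Assumption 1.** All parameters may vary as $d\to\infty$, subject to
$$\varepsilon=O(d),\qquad \frac{\kappa^2d}{\varepsilon n}\to0,\qquad \log(nd)=o(\min\{d,\Lambda\}).$$
For summation, take $\kappa=1$. One example is fixed $\varepsilon$ and $\kappa$, with $n=d^2$ and $\delta=0$.

**Roadmap.** Section 2 gives the algorithms and Section 3 the lower bounds. Section 4 treats $\varepsilon\gg d$. Appendix A tabulates the results, and Appendices B–D contain the proofs.

## 2 Excess Risk Bounds for Trimmed Output Perturbation

### 2.1 The optimal noise radius

**Definition 1.** For $r>0$, let $\psi(t)=r^2(e^{2at_+}-1)$ and define
$$v_0=0,\qquad \ell_k=\sqrt{\big(v_k-\psi(k-K)\big)_+},\qquad v_{k+1}=v_k+2\ell_k+1. \tag{1}$$
Call $r$ *admissible* if $v_k\le\psi(k)$ for all $k\ge1$. Let $r_*=r_*(a,K)$ be the smallest admissible $r$.

The recursion can be solved in the main regimes.

**Proposition 2.1.** Let $a=O(1)$.

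a) If $\delta=0$, then $r_*^2=\max_{k\in\mathbb N}k^2/(e^{2ak}-1)$. As $a\to0$, this is $(1+o(1))c_0/a^2$, where
$$c_0=\max_{t>0}\frac{t^2}{e^{2t}-1}=0.1619\ldots$$

b) Suppose $\Lambda=o(d)$. If $K\to\infty$, or $K\to0$, or $K$ is an integer, then
$$r_*^2=(1+o(1))\,\frac{2K+1}{e^{2a}-1}.$$

c) If $a\ge\frac12\log3$, then $r_*^2=1/(e^{2a}-1)$ for every $\delta$.

### 2.2 Choice of noise

For a statistic of sensitivity $\Delta$, [LR21, Proposition 2.1] gives two private choices of noise. For $\delta=0$, the density is proportional to $e^{-\varepsilon\|z\|/\Delta}$. For $0<\delta<1/2$, following [Zha19], the noise is $N(0,\sigma^2I)$ with
$$\sigma=\frac{c_\delta+\sqrt{c_\delta^2+\varepsilon}}{\sqrt2\,\varepsilon}\,\Delta,\qquad c_\delta^2=\log\frac{2}{\sqrt{16\delta+1}-1}.$$
The sum $S(X)$ has $\Delta=2$. Under Assumption 1, the resulting mean squared error is $(1+o(1))\nu^2$, where
$$\nu^2=\frac4{a^2}\quad(\delta=0),\qquad\qquad \nu^2=\frac{2(\sqrt K+\sqrt{K+1})^2}{a}\quad(\delta>0). \tag{2}$$

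Such noise must allow for a record that points along the noise vector. Under pure DP, $k$ replacements then turn a ball of radius $r$ into one of radius $r+2k$. Typical noise, however, is nearly orthogonal to all $n$ records present. If we enforce this, the radius grows only to about $\sqrt{r^2+k^2}$. Deleted records also move the center, but only along $n$ known directions, which costs little volume.

**Algorithm 1 (Trimmed perturbation of a sum).** The input is $X$ with $\|x_i\|\le1$, and a slack $\eta\in(0,1/4)$.

1. Set $\varepsilon_0=(1-3\eta)\varepsilon$, $\Lambda_0=(1+\eta)\Lambda$, $a_0=\varepsilon_0/d$ and $K_0=\Lambda_0/\varepsilon_0$. Let $r=r_*(a_0,K_0)$, with the corresponding sequences (1).
2. Set $\omega=2\sqrt{(\log n)/d}$, $\gamma=\omega/r$ and $\rho_k=e^{\gamma k}\sqrt{r^2+v_k}$.
3. Let $U_k(X)$ consist of all points $\sum_{i\in I}x_i+u$ with $I\subseteq[n]$, $|I|\ge n-k$ and $\|u\|\le\rho_k$. When $k\le K_0$, also require
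$$\langle u,x_i\rangle\le k+\omega r\quad\text{for all }i\in I. \tag{3}$$
4. Output $w$ with density proportional to $q_X(w)=\exp\big(-(1-\eta)\varepsilon\min\{k:w\in U_k(X)\}\big)$.

Weighting nested sets geometrically is the idea behind the staircase and inverse sensitivity mechanisms [GV16, AD20]. Sets indexed by deletions appear in [FDY22]. The new ingredients are the cuts (3) and the radii (1).

**Theorem 2.1.** Under Assumption 1, for fixed $\eta$ and large $d$, Algorithm 1 is $(\varepsilon,\delta)$-DP and has mean squared error at most $(1+o(1))r^2$. Consequently, $\mathfrak S\le(1+o(1))r_*^2$.

The proof shows that the output is within $o(1)$ in total variation of $S(X)$ plus uniform noise on a ball of radius $r$.

**Remark 2.1 (Runtime).** If $\varepsilon/\log n\to\infty$, a variant with the same guarantees runs in expected time $O(nd)$, given draws from a data-independent distribution on the integers (Appendix B.4). We claim no efficient implementation for smaller $\varepsilon$.

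### 2.3 Excess risk bounds for smooth, strongly convex functions

We spend almost the whole privacy budget on one gradient. Ordinary output perturbation handles the rest. The gradient correction in the last step is familiar from distributed optimization [SSZ14].

**Algorithm 2.** Set $\tau=\sqrt{\varepsilon n/(\kappa^2d)}$ and $b=\tau\sqrt\kappa\,Lr_*/(\mu n)$. Steps 1 and 3 use the smaller of the two noises of [LR21], each with budget $(\eta\varepsilon,\delta/3)$.

1. Release $u=\Pi_{\mathcal W}(w^*(X)+z_1)$, with $z_1$ calibrated to sensitivity $2L/(\mu n)$.
2. Release an estimate $g$ of $\nabla F(u,X)$ by running Algorithm 1 with budget $((1-2\eta)\varepsilon,\delta/3)$. Its input is the gradients $\nabla f(u,x_i)$, translated and scaled into the unit ball.
3. Compute
$$\widetilde w=\arg\min_{\|w-u\|\le b}\big\{F(w,X)+\langle g-\nabla F(u,X),w\rangle\big\}.$$
Output $\widetilde w+z_2$, with $z_2$ calibrated to sensitivity $2\kappa b/n$.

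**Theorem 2.2.** Under Assumption 1, let $\eta\to0$ sufficiently slowly. For every $f\in\mathcal H$, Algorithm 2 is $(\varepsilon,\delta)$-DP and has excess risk at most $(1+o(1))L^2r_*^2/(2\mu n^2)$.

## 3 Matching Lower Bounds

### 3.1 Arbitrary private algorithms

**Theorem 3.1.** Under Assumption 1, $\mathfrak S\ge(1-o(1))r_*^2$.

For pure DP, the hard data set consists of many blocks, each repeating one random vector. For approximate DP, group privacy fails after about $K$ repetitions, and such blocks lose a factor of two when $K$ is large. We instead let the records in a block drift along a Markov chain. Each deletion then makes part of the sum independent of the remaining data, which offsets the privacy cost of that deletion.

For $f(w,x)=\frac\mu2\|w\|^2-L\langle x,w\rangle$ with $\|x\|\le1$, the excess risk equals
$$\frac{L^2}{2\mu n^2}\Big\|\frac{\mu n}{L}w-S(X)\Big\|^2 .$$
Theorems 2.2 and 3.1 therefore give our main result.

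**Corollary 3.1.** Under Assumption 1,
$$\mathfrak R=(1+o(1))\,\frac{L^2r_*^2}{2\mu n^2}.$$
In particular:

a) If $\delta=0$ and $\varepsilon=o(d)$, then $\mathfrak R\sim\dfrac{c_0}{2}\dfrac{L^2}{\mu}\Big(\dfrac d{\varepsilon n}\Big)^2$.

b) If $\varepsilon\ll\log(1/\delta)\ll d$, then $\mathfrak R\sim\dfrac{L^2}{2\mu}\dfrac{d\log(1/\delta)}{(\varepsilon n)^2}$.

c) If $\varepsilon\ge\frac d2\log3$, then pure and approximate DP have the same minimax risk to first order.

By comparison, [LR21, Proposition 2.4] gives excess risk $(1+o(1))\kappa L^2\nu^2/(2\mu n^2)$. Their analysis is tight for their algorithm: it is attained by $f(w,x)=\frac12w^\top Mw-L\langle x,w\rangle$ with $M=\operatorname{diag}(\mu,\beta,\dots,\beta)$. The possible improvement is therefore a factor $4\kappa/c_0\approx24.7\kappa$ in case a), and $8\kappa$ in case b).

**Remark 3.1 (Adjacency).** The lower bound only replaces records by zero, so $\mathfrak S$ has the same asymptotics under that weaker adjacency. There the usual noise needs only $\Delta=1$, and it still loses factors of $1/c_0\approx6.18$ and $2$.

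**Remark 3.2 (Scope).** Convergence may be slow, since the proofs contain relative errors of order $\sqrt{\log n/\min\{d,\varepsilon+\Lambda\}}$. We do not determine the constant for $\delta=1/\mathrm{poly}(n)$, for nonsmooth losses, or for population loss.

### 3.2 Data-independent noise

**Proposition 3.1.** Under Assumption 1, suppose that $\varepsilon=o(d)$ and that $\delta=0$ or $\Lambda=o(d)$. If $S(X)+Z$ is $(\varepsilon,\delta)$-DP and the law of $Z$ does not depend on $X$, then $\mathbb E\|Z\|^2\ge(1-o(1))\nu^2$.

Thus the factors $24.7$ and $8$ cannot be reduced by recalibrating or reshaping additive noise. For $\delta=0$, the optimal additive noise was already identified in [KSW25]. Our argument handles both cases together.

## 4 From $\varepsilon=O(d)$ to Arbitrarily Large $\varepsilon$

The remaining range can be settled up to constants in every dimension. We combine objective perturbation [CMS11] with staircase-like noise. The exponent is the known one for additive noise [GV16, KSW25].

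**Proposition 4.1.** There is an absolute constant $C$ such that, for all $d\ge1$, $n\ge\kappa$, $\varepsilon\ge Cd$ and $0\le\delta\le1/2$,
$$\mathfrak R=\Theta\Big(\frac{L^2}{\mu n^2}\,e^{-2\varepsilon/(d+2)}\Big).$$

In particular, the polynomial lower bounds of [LR21, Proposition 2.5], which are stated for all $\varepsilon>0$, need an upper restriction on $\varepsilon$.

## Appendix A: Summary Table of Main Results

Risks are given to first order under Assumption 1, in units of $L^2/(2\mu n^2)$.

| Regime | Minimax risk | [LR21] | Ratio |
|---|---|---|---|
| $\delta=0$, $\varepsilon\ll d$ | $c_0d^2/\varepsilon^2$ | $4\kappa d^2/\varepsilon^2$ | $\approx24.7\kappa$ |
| $\varepsilon\ll\Lambda\ll d$ | $d\Lambda/\varepsilon^2$ | $8\kappa d\Lambda/\varepsilon^2$ | $8\kappa$ |
| $\Lambda\ll\varepsilon\ll d$ | $d/(2\varepsilon)$ | $2\kappa d/\varepsilon$ | $4\kappa$ |
| $\delta=0$, $a\ge\frac12\log3$ | $1/(e^{2a}-1)$ | $4\kappa/a^2$ | $4\kappa(e^{2a}-1)/a^2$ |

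## Appendix B: Proofs of Results in Section 2

Put
$$h=\min\{1/a,\,1+K\},\qquad H=\varepsilon h=\min\{d,\,\varepsilon+\Lambda\}.$$
Assumption 1 gives $n\to\infty$ and $\log n=o(H)$. For each fixed $c>0$, it also gives $n\delta^c\to0$ and $\delta^c=o(\min\{1,\varepsilon\})$.

The constants $\lambda>1$ and $\eta>0$ stay fixed as $d\to\infty$. Afterwards they are sent to $1$ and $0$. Implicit constants may depend on them and on an upper bound for $a$.

### B.1 Properties of the radius

We use three facts about (1).

1. The update is increasing in $v_k$ and nonincreasing in $\psi(k-K)$. Hence admissibility is preserved by increasing $r$ or $a$, or by decreasing $K$.
2. We have $v_k\le k^2$, with equality for $k\le K+1$.
3. Suppose $\psi(1)\ge1$ and $v_k\le\psi(k-K)$ for some $k\ge1$. Then this inequality holds at all later indices. Indeed, $k>K$, the sequence $v$ increases by one, and $\psi(\cdot-K)$ increases by at least $\psi(1)$.

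**Lemma B.1.** Let $A\ge1$, $a\le A$ and $1<\lambda\le2$. There are $c,C,\eta>0$, depending only on $A$ and $\lambda$, such that:

a) $ch/a\le r_*^2\le2h/a$.

b) If $v_k\le\psi(k)$ for all $k\le Ch$, then $\lambda r$ is admissible.

c) $r_*\big((1-\eta)a,\;K+\eta(1+K)\big)\le\lambda^4r_*(a,K)$.

*Proof.* a) Let $k_0=\max\{1,\lfloor h\rfloor\}$. Then $k_0\le K+1$ and $ak_0\le A$. So $v_{k_0}\le\psi(k_0)$ implies $r^2\ge e^{-2A}h/(4a)$.

Conversely, $r^2=1/(2a^2)$ is admissible, because then $\psi(k)\ge k^2$. For $r^2=(2K+1)/a$, we have $\psi(t)\ge st_+$ with $s=4K+2$. Since $2\sqrt{sK}+1\le s$, induction gives $v_k\le sk$, so this value is also admissible.

b) Take $C\ge A$, so that $k_0\le Ch$. Then $r^2\ge ch/a$ and $\psi(1)\ge1$. By fact 1, only indices $k>Ch$ need checking.

Suppose first that $e^{2aK}\ge\lambda$. Then $h\gtrsim1/a$ and $r\gtrsim1/a$. For large $C$, this gives $\psi(k)\ge k^2$ whenever $k>Ch$.

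Otherwise $1+K\le(A+1)h$. For large $C$, the integer $k=\lceil\lambda(1+K)/(\lambda-1)\rceil$ is at most $Ch$. Since $(1-e^{-t})/t$ decreases,
$$v_k\le\psi(k)\le\frac{k}{k-K}\,e^{2aK}\psi(k-K)\le\lambda^2\psi(k-K).$$
Facts 1 and 3, applied at radius $\lambda r$, complete the proof.

c) Let $r=r_*(a,K)$. Primes refer to radius $\lambda^3r$ and the perturbed parameters. For $\eta\le1/2$ we have $h'\le2h$. By b), it suffices to prove $v'_k\le\psi'(k)$ for $k\le2Ch$.

On this range $ak\le2C$, so $\psi'\ge\lambda^4\psi$ for small $\eta$. By a), the slope of $\psi$ there is at most $4e^{4C}(1+K)$. For $k>K$, fact 2 gives $v_k\ge(1+K)^2/4$. Thus, for small $\eta$,
$$\psi(k-K)-\psi(k-K')\le4e^{4C}\eta(1+K)^2\le(1-\lambda^{-2})v_k .$$
For $k\le K$ the left side is zero. In both cases,
$$\lambda^2v_k-\psi'(k-K')\le\lambda^4\ell_k^2 .$$
Induction in (1) now gives $v'_k\le\lambda^2v_k\le\psi'(k)$. ∎

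In particular, $r_*^2\asymp Hd/\varepsilon^2$.

### B.2 Proof of Proposition 2.1

Part a) follows from $v_k=k^2$.

For c), the constraint at $k=1$ forces $\psi(1)\ge1$. If $\psi(1)=1$, then $\psi(k)\ge\sum_{j<k}3^j\ge k^2$.

For b), first let $K$ be an integer. If $\psi(1)=2K+1$, each unit increment of $\psi$ on $[0,\infty)$ is at least $2K+1$. Induction gives $\ell_k\le K$, hence $v_k\le(2K+1)k\le\psi(k)$. This proves the upper bound, which is exact for $K=0$.

For $K\ge1$, fix an integer $C>2$ and let $\psi(1)=(1-2/C)(2K+1)$. Since $aK\to0$, the unit increments of $\psi$ on $[0,CK]$ are $(1+o(1))\psi(1)\le2K+1$. Hence $\ell_k\ge K$ for $K\le k\le CK$, and
$$v_{CK}\ge(C-1)K(2K+1)>\psi(CK).$$
So this radius is not admissible, and we let $C\to\infty$. The case $K\to\infty$ follows by monotonicity, and $K\to0$ follows from Lemma B.1c. ∎

### B.3 Proof of Theorem 2.1

Normalize volume $|\cdot|$ so that the unit ball has volume one, and put $V=r^d$. Since $r^2\asymp Hd/\varepsilon^2$, both $\gamma d$ and $1/r$ are $o(\varepsilon)$.

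Set $\varepsilon_1=(1-\eta)\varepsilon$ and $\pi_k=(1-e^{-\varepsilon_1})e^{-\varepsilon_1k}$. The sets $U_k(X)$ increase with $k$, so
$$q_X=\sum_{k\ge0}\pi_k\mathbf 1_{U_k(X)}.$$
All estimates below are uniform in $X$.

**Step 1: volumes.** Urysohn's inequality [Sch14] states that a convex body $Q$ satisfies $|Q|^{1/d}\le\mathbb E\max_{y\in Q}\langle y,\theta\rangle$, where $\theta$ is uniform on the unit sphere.

Let $P=\operatorname{conv}\{0,x_1,\dots,x_n\}$. Each $\langle x_i,\theta\rangle$ is subgaussian with variance proxy $1/d$. Hence
$$\mathbb E\max_{y\in P}\langle y,\theta\rangle\le\sqrt{2\log(n+1)/d}\le\omega .$$
For any ball $B$ of radius $\rho\ge r$, it follows that
$$|B-kP|\le(\rho+k\omega)^d\le e^{\gamma dk}\rho^d. \tag{4}$$
Now $U_k(X)\subseteq B(S(X),\rho_k)-kP$. Using $v_k\le\min\{\psi(k),k^2\}$,
$$\frac{|U_k(X)|}{V}\le e^{2\gamma dk}\min\big\{e^{\varepsilon_0k},\;e^{dk^2/(2r^2)}\big\}. \tag{5}$$

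For a unit vector $e$ and $0\le t\le\rho$, the cap $\{\|u\|\le\rho,\ \langle u,e\rangle\ge t\}$ lies in $B(te,\sqrt{\rho^2-t^2})$. Each cut at level zero therefore removes volume at most $(1-\omega^2)^{d/2}V\le V/n^2$. So $|U_0(X)|\ge(1-1/n)V$.

**Step 2: accuracy.** Every point of $U_k(X)$ lies within distance $\rho_k+k\le re^{(\gamma+2/r)k}$ of $S(X)$. Put
$$m_k=e^{2(\gamma+2/r)k}\,|U_k(X)|/V .$$
Fix $T>0$. Since $dk^2/r^2=O((\varepsilon k)^2/H)$, (5) gives $m_k\le1+o(1)$ uniformly for $\varepsilon k\le T$. It also gives $m_k\le e^{(1-2\eta)\varepsilon k}$ for all $k$. Thus
$$\sum_{\varepsilon k>T}\pi_km_k\le e^{-\eta T}\,\frac{1-e^{-\varepsilon}}{1-e^{-\eta\varepsilon}}\le\frac{e^{-\eta T}}\eta .$$
As $T$ is arbitrary, $\sum_k\pi_km_k\le1+o(1)$. Writing $Z_X=\int q_X\ge|U_0(X)|$, we obtain
$$Z_X=(1+o(1))V,\qquad Z_X-|U_0(X)|=o(V), \tag{6}$$
and the mean squared error is at most $(1+o(1))r^2$.

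**Step 3: adjacent sets.** Suppose $X$ and $X'$ differ at index $j$. Let $w=\sum_{i\in I}x_i+u\in U_k(X)$. If $j\notin I$, then $w\in U_k(X')$. Otherwise, represent $w$ using $I\setminus\{j\}$ and $u+x_j$. By (1) and $e^{2\gamma}\ge1+2\gamma$,
$$\rho_{k+1}^2\ge\rho_k^2+2(e^{\gamma k}\ell_k+\omega r)+1. \tag{7}$$

If $k\le K_0$, then $\ell_k=k$, so (3) and (7) give $\|u+x_j\|\le\rho_{k+1}$. Each inner product in (3) grows by at most one. Hence $w\in U_{k+1}(X')$.

If $k>K_0$, there are no cuts. By (7), $w\in U_{k+1}(X')$ unless $\langle u,x_j\rangle>e^{\gamma k}\ell_k$. These exceptional vectors $u$ lie in a ball of radius
$$e^{\gamma k}\sqrt{r^2+v_k-\ell_k^2}\le re^{\gamma k+a_0(k-K_0)}.$$
Applying (4), we get for every $k$
$$|U_k(X)\setminus U_{k+1}(X')|\le Ve^{(1-2\eta)\varepsilon k}\delta^{1+\eta}.$$
Summing over the levels gives a function $\chi\ge0$ with
$$q_X\le e^{\varepsilon_1}q_{X'}+\chi,\qquad \int\chi\le V\delta^{1+\eta}/\eta. \tag{8}$$

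**Step 4: normalization.** We claim that $Z_X/Z_{X'}\le e^{\eta\varepsilon}$ for all adjacent pairs. For $\varepsilon\ge1$, this follows from (6).

For $\varepsilon<1$, note that $q_X\le1=q_{X'}$ on $U_0(X')$, and use (8) elsewhere:
$$Z_X\le Z_{X'}+(e^{\varepsilon_1}-1)\big(Z_{X'}-|U_0(X')|\big)+V\delta^{1+\eta}/\eta=(1+o(\varepsilon))Z_{X'} .$$
This proves the claim. Dividing (8) by $Z_X$ now gives $(\varepsilon,\delta)$-DP for large $d$. Finally, let $\eta\to0$ and apply Lemma B.1c. ∎

### B.4 Proof of Remark 2.1

Draw $k$ with probability proportional to $\pi_k\rho_k^d$. Draw $k$ independent uniform indices, and let $I$ be the set of indices not drawn. Draw $u$ uniformly from $B(0,\rho_k)$. Restart if $k\le K_0$ and (3) fails; otherwise output $\sum_{i\in I}x_i+u$.

The unnormalized density $\widetilde q_X$ lies between $\pi_0\mathbf 1_{U_0(X)}$ and $q_X$. Since $\pi_0\to1$, its integral is $(1+o(1))V$, and the accuracy bound persists. The estimates of Step 2 also show that the expected numbers of restarts and deletions are $o(1)$.

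Appending $j$ to the list of deleted indices multiplies its weight by $e^{-\varepsilon_1}/n$. Step 3 therefore gives $\widetilde q_X\le ne^{\varepsilon_1}\widetilde q_{X'}+\chi$, with the same bound on $\int\chi$. Privacy follows because $\log n=o(\varepsilon)$. ∎

### B.5 Proof of Theorem 2.2

Given $(u,g)$, the objectives in step 3 for adjacent data sets differ by a function that is $(2\beta b/n)$-Lipschitz on $B(u,b)$. By strong convexity, their minimizers are within distance $2\kappa b/n$ [LR21, Lemma B.2]. Privacy follows by adaptive composition.

Let $D=Lr_*/(\mu n)$, so the target risk is $\mu D^2/2$. By (2) and Lemma B.1a,
$$\mathbb E\|z_1\|^4=O(D^4),\qquad \mathbb E\|z_2\|^2=O\big((\kappa br_*/n)^2\big).$$

Write $F=F(\cdot,X)$, and let $w_b$ minimize $F$ on $B(u,b)$. By smoothness,
$$\mathbb E[F(w_b)-F(w^*)]\le\frac\beta2\mathbb E(\|z_1\|-b)_+^2\le\frac{\beta\,\mathbb E\|z_1\|^4}{2b^2}=O(\mu D^2/\tau^2).$$

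Put $e=g-\nabla F(u)$. Strong convexity of the objective in step 3 gives
$$F(\widetilde w)-F(w_b)\le\|e\|\,\|\widetilde w-w_b\|-\frac\mu2\|\widetilde w-w_b\|^2\le\frac{\|e\|^2}{2\mu}.$$

Since $z_2$ is independent and centered, and $r_*\le d/\varepsilon$,
$$\mathbb E[F(\widetilde w+z_2)-F(\widetilde w)]\le\frac\beta2\mathbb E\|z_2\|^2=O(\mu D^2/\tau^2).$$

Now $\tau\to\infty$. Theorem 2.1 and Lemma B.1c give $\mathbb E\|e\|^2\le(1+o(1))L^2r_*^2/n^2$ as $\eta\to0$ slowly. Adding the three bounds completes the proof. ∎

## Appendix C: Proofs of Results in Section 3

### C.1 Proof of Theorem 3.1

Fix $\lambda\in(1,2]$ and a small $\eta>0$. Set $\varepsilon_0=(1+2\eta)\varepsilon$, $\Lambda_0=(1-2\eta)\Lambda$, $a_0=\varepsilon_0/d$ and $K_0=\Lambda_0/\varepsilon_0$. Run (1) with these parameters and
$$r=r_*(a_0,K_0)/\lambda^2 .$$
By Lemma B.1c, it suffices to rule out a private algorithm with worst-case mean squared error at most $r^2/\lambda^2$.

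Suppose one exists. Rescale it to accept records of norm at most $\sqrt\lambda$, and extend it to all records by projection. The resulting private algorithm $\mathcal A$ has mean squared error at most $r^2/\lambda$ whenever all records have norm at most $\sqrt\lambda$.

**Step 1: the hard data set.** Let $m$ be the first index with $v_m>\psi(m)$. Lemma B.1b gives $m=O(h)$. Also, $m^2\ge v_m>2a_0r^2m$. Therefore
$$m\asymp h,\qquad v_m=O(h^2),\qquad h^2\asymp r^2H/d. \tag{9}$$

By fact 3, $\ell_k^2=v_k-\psi(k-K_0)$ for $k<m$. Put $b_k=\psi(k-K_0)$ for $0\le k<m$, and $b_m=v_m$. Then
$$b_k-b_{k-1}=(\ell_{k-1}+1)^2-\ell_k^2\quad(1\le k<m),\qquad b_m-b_{m-1}=(\ell_{m-1}+1)^2 .$$

Draw independent vectors $\xi_k\sim N\big(0,(b_k-b_{k-1})I/d\big)$, and let $T_k=\xi_1+\dots+\xi_k$. Starting from $x_{m+1}=0$, define a block of records by
$$x_k=\frac{\ell_kx_{k+1}+\xi_k}{\ell_{k-1}+1},\qquad k=m,\dots,1 .$$
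Each $x_k$ has law $N(0,I/d)$ and depends only on $\xi_k,\dots,\xi_m$. Since $\ell_0=0$, telescoping gives $\sum_kx_k=T_m$.

Form $X$ from $J=\lfloor n/m\rfloor$ independent blocks, padded with zeros. Put $w=\mathcal A(X)$ and $z=w-S(X)$. All records have norm at most $\sqrt\lambda$ with probability $1-o(1)$. Markov's inequality thus gives
$$\mathbb P(\|z\|\le r)\ge1-1/\lambda-o(1).$$

**Step 2: the error is nearly orthogonal to most blocks.** A standard Gaussian $J\times d$ matrix has operator norm at most $\sqrt J+\sqrt d+t$, except with probability $2e^{-t^2/2}$ [Ver12].

Write $T_k^j$ for the partial sums in block $j$. For any $(k_j)\in[m]^J$, the matrix with rows $T^j_{k_j}$ is a standard Gaussian matrix whose rows are scaled by factors at most $\sqrt{v_m/d}$. Take a union bound with $t^2=4J\log n$. With probability $1-o(1)$, every $y$ with $\|y\|\le r$ satisfies
$$\frac1J\sum_{j=1}^J\max_k\langle y,T_k^j\rangle^2\lesssim r^2v_m\Big(\frac1J+\frac{\log n}d\Big)\lesssim h^4\Big(\frac d{\varepsilon n}+\frac{\log n}H\Big)=o(h^4).$$
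Chi-square concentration also gives $\|T_k^j\|^2=b_k+o(h^2)$ for all $j,k$, with probability $1-o(1)$.

Apply Markov's inequality to a uniformly chosen block, and then fix the best block. We obtain an event $\mathcal E$ of probability at least $1-1/\lambda-o(1)$ on which, for that block and uniformly in $k$,
$$\|z\|\le r,\qquad \|z+T_k\|^2=\|z\|^2+b_k+o(h^2). \tag{10}$$

**Step 3: a supermartingale.** Let $X^{(k)}$ be $X$ with the records $x_1,\dots,x_k$ of this block replaced by zero. Put $s_k=S(X)-T_k$. Both $X^{(k)}$ and $s_k$ depend only on $\xi_{k+1},\dots,\xi_m$ and the other blocks. For $y\in\mathbb R^d$, define
$$c(y)=\big(r^2+v_m-\|y-s_m\|^2\big)_+,\qquad N_k(y)=e^{\varepsilon k}\Big(\frac{r^2}{\|y-s_k\|^2+c(y)}\Big)^{(d-2)/2}.$$

For $c>0$, the function $u\mapsto(\|u\|^2+c)^{-(d-2)/2}$ has Laplacian $-d(d-2)c(\|u\|^2+c)^{-(d+2)/2}\le0$. Averaging it over an isotropic Gaussian shift therefore cannot increase it. The same holds for $c=0$ by monotone convergence. Since $s_{k-1}=s_k+\xi_k$, every fixed $y$ satisfies
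$$\mathbb E_{\xi_k}N_{k-1}(y)\le e^{-\varepsilon}N_k(y). \tag{11}$$
Because $v_m>\psi(m)$, we also have, for all $y$ and large $d$,
$$N_m(y)\le e^{\varepsilon m-(d-2)a_0m}\le e^{-\eta\varepsilon m}. \tag{12}$$

On $\mathcal E$, (10) gives $c(w)=r^2-\|z\|^2+o(h^2)$. Hence $\|w-s_k\|^2+c(w)=r^2+b_k+o(h^2)$. By (9), for $0\le k<m$,
$$\log N_k(w)=\varepsilon k-(\varepsilon_0k-\Lambda_0)_++o(H).$$
Let $t=o(H)$ be a deterministic bound on these error terms, and set $\Theta=e^{(1-\eta)\Lambda-t}$. Eventually $2t\le\eta(\Lambda+\varepsilon)$, so on $\mathcal E$
$$\min\{N_0(w),\Theta\}\ge e^{-t},\qquad N_k(w)\le\Theta\quad(1\le k<m). \tag{13}$$

**Step 4: applying privacy one record at a time.** Define $\phi_m=N_m$ and, for $k<m$,
$$\phi_k=\min\{N_k,\Theta\}\,\mathbf 1\{N_j\le\Theta\text{ for all }k<j<m\}.$$
The indicator in $\phi_{k-1}$ does not depend on $\xi_k$. So (11) gives $\mathbb E_{\xi_k}\phi_{k-1}\le e^{-\varepsilon}\phi_k$.

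Let $p_k=\mathbb E\,\phi_k(\mathcal A(X^{(k)}))$. First condition on all the Gaussian vectors and apply privacy to the test $0\le\phi_{k-1}\le\Theta$. Then integrate out $\xi_k$, on which $X^{(k)}$ does not depend:
$$p_{k-1}\le e^\varepsilon\,\mathbb E\,\phi_{k-1}(\mathcal A(X^{(k)}))+\delta\Theta\le p_k+\delta\Theta .$$
When $\delta=0$, we have $\Theta=\infty$ and the additive term is absent.

By (12) and (13), $e^{-t}\,\mathbb P(\mathcal E)\le p_0\le e^{-\eta\varepsilon m}+m\delta\Theta$. Since $\varepsilon m\asymp H$,
$$\mathbb P(\mathcal E)\le e^{t-\eta\varepsilon m}+n\delta^\eta\to0 .$$
This contradicts Step 2. ∎

### C.2 Proof of Proposition 3.1

Suppose $\mathbb E\|Z\|^2\le\nu^2/\lambda^5$. Put $G(r)=\mathbb P(\|Z\|\le r)$ and $r_0=\nu/\lambda^2$. Then $G(r_0)\ge1-1/\lambda$.

There are at least $(\lambda-1)r_0/2\gg1/\varepsilon$ points $r_0+2j$ in $[r_0,\lambda r_0]$. By the pigeonhole principle, one of them satisfies $G(r+2)\le e^{o(\varepsilon)}G(r)$. This radius obeys $r\le\nu/\lambda$.

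Choose $\theta\in(0,\pi/2)$ with $\cos^2\theta=1-\eta$ if $\delta=0$, and $\cos^2\theta=2(1-\eta)\Lambda/d$ otherwise. For a unit vector $e$, let
$$C_e=\{z:\|z\|\le r,\ \langle z,e\rangle\ge\|z\|\cos\theta\}.$$
Every point of $C_e+2e$ is nonzero and has norm at most $r+2$. Its angle with $e$ is at most $\theta'$, where
$$\sin\theta'=\frac{r\sin\theta}{\sqrt{r^2+4r\cos\theta+4}} .$$

Replacing a record $e$ by $-e$ gives $\mathbb P(Z\in C_e)\le e^\varepsilon\,\mathbb P(Z\in C_e+2e)+\delta$. Write $\operatorname{cap}(\theta)$ for the normalized measure of a spherical cap of angle $\theta$. Averaging over $e$ yields
$$G(r)\operatorname{cap}(\theta)\le e^\varepsilon G(r+2)\operatorname{cap}(\theta')+\delta. \tag{14}$$

We have
$$\operatorname{cap}(\theta)=\frac{\int_0^{\sin\theta}s^{d-2}(1-s^2)^{-1/2}\,ds}{\int_0^\pi\sin^{d-2}t\,dt}.$$
Hence $\operatorname{cap}(\theta)/\sin^{d-1}\theta$ is increasing and at least $1/(\pi d)$. The lower bound implies $\delta/\operatorname{cap}(\theta)=o(\min\{1,\varepsilon\})$. With the monotonicity, (14) gives
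$$\frac{d-1}2\log\Big(1+\frac{4\cos\theta}r+\frac4{r^2}\Big)\le(1+o(1))\varepsilon .$$
Since $a\to0$, we conclude that
$$r\ge(1-o(1))\,\frac{\cos\theta+\sqrt{\cos^2\theta+2a}}a\ge(1-o(1))\sqrt{1-\eta}\,\nu .$$
For small $\eta$, this contradicts $r\le\nu/\lambda$. ∎

## Appendix D: Proof of Proposition 4.1

**Upper bound.** Let $p_0(y)\propto(1+\|y\|)^{-(2d+3)}$, with volume normalized as in Appendix B.3. Beta integrals show that its second moment is $d/(d+2)$ and that $p_0\ge2^{-(2d+3)}$ on the unit ball. For $\rho\le1$, let
$$p=(1-\rho^2)\operatorname{Unif}(B(0,\rho))+\rho^2p_0 .$$
Then $\rho^2p_0\le p\le2^{2d+4}\rho^{-d}p_0$.

Draw $y\sim p$ and output the solution $w$ of $y_X(w)=y$, where $y_X(w)=n\nabla F(w,X)/L$. By strong convexity, the expected excess risk is at most $L^2\rho^2/(\mu n^2)$.

The map $y_X$ is a bi-Lipschitz bijection. So the output density is $p(y_X(w))\det\big(n\nabla^2F(w,X)/L\big)$ almost everywhere. For adjacent $X,X'$, using $n\ge\kappa$,
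$$\|y_{X'}(w)-y_X(w)\|\le2+\frac{2\beta}L\|w-w^*(X)\|\le2+2\|y_X(w)\| .$$
Hence $p_0(y_X)\le3^{2d+3}p_0(y_{X'})$. Moreover,
$$\nabla^2F(w,X)\preceq\nabla^2F(w,X')+\tfrac\beta nI\preceq2\nabla^2F(w,X').$$
The ratio of output densities is therefore at most $(C_1/\rho)^{d+2}$ for an absolute constant $C_1$. Take $\rho=C_1e^{-\varepsilon/(d+2)}$, which is at most one when $\varepsilon\ge Cd$.

**Lower bound.** By the reduction preceding Corollary 3.1, it suffices to treat summation. Suppose the worst-case mean squared error is at most $\rho^2/4$. We may assume $\rho\le1/4$.

On input $(x,0,\dots,0)$, the output lies in $B(x,\rho)$ with probability at least $3/4$. Under the all-zero data set, the same event thus has probability at least $e^{-\varepsilon}/4$.

Average over $x$ in the shell $1/2\le\|x\|\le1$, whose volume is at least $1/2$. Writing $\mathbb P_0$ for the law under the all-zero data set, we get
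$$e^{-\varepsilon}/4\le2\rho^d\,\mathbb P_0(\|w\|\ge1/4)\le8\rho^{d+2}.$$
Therefore $\rho^2=\Omega(e^{-2\varepsilon/(d+2)})$. ∎
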